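\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ftw}{f_{\mathrm{TW}}}
\allowdisplaybreaks

\title{Small Ball Bounds and a Local Limit Theorem for the Last Passage Time in a Thin Rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider directed last passage site percolation on an $n\times\lfloor n^{\alpha}\rfloor$ grid, with non-degenerate i.i.d.\ weights having a finite exponential moment. For $0<\alpha<3/7$, we prove a local limit theorem with the Tracy--Widom density, with no smoothness assumption on the weights. In particular, every unit interval contains the last passage time with probability $O(n^{-(1/2-\alpha/6)})$, and this order is optimal. For $3/7\le\alpha<1$, we bound this probability by $O(n^{-\gamma})$, for every $\gamma<3(1-\alpha)/4$. Power lower bounds on the central moments follow. Finally, for boxes of any shape and dimension, and for weights whose support is a finite set of consecutive integers or which have a positive $C^2$ density on a compact interval, we show that convergence to a law with a continuous density, when it holds at a diverging scale, also holds locally.
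\end{abstract}

\section{Introduction and statements of results}

How widely the passage time of a planar percolation model is spread is a long-standing question. On an $n\times n$ grid, the predicted scale is $n^{1/3}$, and this is a theorem for geometric and exponential weights \cite{Joh}. For general weights, lower bounds of order $\sqrt{\ln n}$ are proved in \cite{BC,DHHX}. For rotationally invariant metrics, variance bounds of the predicted order have been proposed in unrefereed drafts, which are discussed in \cite{Spe}.

The thin $n\times\lfloor n^{\alpha}\rfloor$ rectangle is better understood. For bounded weights and $\alpha<1/3$, Houdr\'e and Xu \cite{HX} bound the $r$-th central moment of the last passage time from below by a multiple of $n^{r(1-\alpha)/2}$. The exponent $(1-\alpha)/2$ is also obtained in \cite{DHHX} for first passage percolation in thin cylinders. Bodineau and Martin \cite{BM} prove a Tracy--Widom limit at the scale $n^{1/2-\alpha/6}$ when $\alpha<3/7$ and all the moments are finite (see also \cite{BS}). In that range, their theorem already gives a moment lower bound of order $n^{r(1/2-\alpha/6)}$, and McKeown and Zhang \cite{MZ} have extended it to convergence to the directed landscape.

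Neither a moment bound nor a weak limit describes the law below the scale of its fluctuations. For example, neither prevents an integer-valued passage time from being almost always even, or from having an atom of mass $1/\ln n$. For sums of independent variables, such questions are settled by the Kolmogorov--Rogozin inequality and by the local limit theorems of Gnedenko and Stone. For passage times, the closest results that we know are Elboim's bound $O(1/\sqrt{\ln n})$ on the probability of a unit interval, in planar first passage percolation with suitable continuous weights \cite{Elb}, and the log-concavity results of \cite{BK} for solvable models. We are not aware of a Tracy--Widom local limit theorem for general weights.

Our purpose is to strengthen the theorem of \cite{HX} into results of this local type. Let $k=\lfloor n^{\alpha}\rfloor$ and $[n]=\{1,\dots,n\}$. The vertices $v\in[n]\times[k]$ carry independent copies $w(v)$ of a real random variable $w$, with c.d.f.\ $F$, mean $\mu$ and variance $\tau^2$. We assume throughout that
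\begin{equation}\label{eq:hyp}
\tau>0\quad\text{and}\quad \EE e^{\lambda|w|}<+\infty\ \text{ for some }\lambda>0,
\end{equation}
which covers all the weights of \cite{HX}. With $\Pi$ the set of unit-step up-right paths from $(1,1)$ to $(n,k)$, the last passage time is
\[
L_n=\max_{\pi\in\Pi}\sum_{v\in\pi}w(v),
\]
and a maximizing path is a \emph{geodesic}.

\begin{thm}\label{thm:ball}
Assume \eqref{eq:hyp}. If $0<\alpha<3/7$, let $\gamma=1/2-\alpha/6$. If $3/7\le\alpha<1$, let $0<\gamma<3(1-\alpha)/4$. There are $c,C>0$, depending only on $F$, $\alpha$ and $\gamma$, such that for $n$ large enough and all $t\ge0$,
\begin{equation}\label{eq:ball}
\sup_{x\in\RR}\PP(x\le L_n\le x+t)\le C(1+t)\,n^{-\gamma}.
\end{equation}
Consequently, for $n$ large enough and all $1\le r<+\infty$,
\[
\mathbb{M}_r(L_n)=\EE|L_n-\EE L_n|^r\ge (c\,n^{\gamma})^r .
\]
\end{thm}

For every $0<\alpha<1$, one may thus take $\gamma>(1-\alpha)/2$. When $\alpha<3/7$, the order $n^{-\gamma}$ in \eqref{eq:ball} is optimal, and the exact asymptotics are as follows. Let $\ftw$ be the density of the GUE Tracy--Widom law, and set
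\[
A_n=\mu(n+k-1)+2\tau\sqrt{nk},\qquad \sigma_n=\tau\sqrt n\,k^{-1/6}.
\]
We call $w$ \emph{lattice with span $h$} if $w\in w_0+h\ZZ$ almost surely, for some $w_0\in\RR$ and a maximal $h>0$.

\begin{thm}\label{thm:llt}
Assume \eqref{eq:hyp}, and let $0<\alpha<3/7$. If $w$ is lattice with span $h$, then
\[
\sup_{x\in(n+k-1)w_0+h\ZZ}\left|\sigma_n\PP(L_n=x)-h\,\ftw\Big(\frac{x-A_n}{\sigma_n}\Big)\right|\longrightarrow0 .
\]
If $w$ is not lattice, then for every fixed $t>0$,
\[
\sup_{x\in\RR}\left|\sigma_n\PP(x<L_n\le x+t)-t\,\ftw\Big(\frac{x-A_n}{\sigma_n}\Big)\right|\longrightarrow0 .
\]
\end{thm}

For more regular weights, the passage from a weak limit to a local one does not require a thin grid. Consider the two conditions:
\begin{itemize}
\item[(a)] the support of $w$ is a finite set of at least two consecutive integers, e.g., $w$ is Bernoulli;
\item[(b)] $w$ has a density which is positive and $C^2$ on a compact interval, and zero elsewhere.
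\end{itemize}
For a last passage time $L$, let $f_L(x)=\PP(L=x)$, $x\in\ZZ$, in case (a). In case (b), let $f_L$ be the density of $L$, taken as the right derivative of its c.d.f.

\begin{thm}\label{thm:any}
Assume {\rm(a)} or {\rm(b)}. Let $L$ and $L^{(j)}$, $j\ge1$, be directed last passage times between the extreme corners of arbitrary finite boxes of $\ZZ^d$, $d\ge2$.
\begin{itemize}
\item[\rm(i)] There is $C$, depending only on $F$, such that
\[
f_L(x)\le\frac Ct\ln\frac1{\PP(L\le x-t)}
\]
whenever $t>0$ and $\PP(L\le x-t)>0$, with $x$ and $t$ integers in case {\rm(a)}.
\item[\rm(ii)] Suppose that, for some $a_j\in\RR$ and $b_j\to+\infty$, $(L^{(j)}-a_j)/b_j$ converges in distribution to a law with c.d.f.\ $\Phi$ and continuous density $\varphi$. Then
\[
b_jf_{L^{(j)}}(x)-\varphi\big((x-a_j)/b_j\big)\longrightarrow0,
\]
uniformly for $(x-a_j)/b_j$ in any compact subset of $\{\Phi>0\}$.
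\end{itemize}
\end{thm}

The paper proceeds as follows. In Section \ref{sec:prel}, we replace only the first $m$ rows of the grid by Brownian motions. This moves $L_n$ by about $m$, while log-concavity makes the new density almost non-increasing over lengths of about $m^{1/3}\sqrt{n/k}$. Varying $m$, we pass from long intervals to short ones in finitely many steps. Resampling one weight then gives a one-sided Lipschitz condition, which reaches intervals of unit length. Theorems \ref{thm:ball} and \ref{thm:llt} are deduced in Section \ref{sec:main}, and Theorem \ref{thm:any} is proved in Section \ref{sec:any}. The last section discusses the limits of the method.

\section{Preliminaries}\label{sec:prel}

All the paths have the same number of vertices, so in Sections \ref{sec:prel} and \ref{sec:main} we take $\mu=0$ and $\tau=1$. We also relabel the grid as $\{0,\dots,n\}\times[k]$, where now $k\sim n^\alpha$. This changes $A_n$ by $o(1)$ and $\sigma_n$ by a factor $1+o(1)$, which affects neither theorem. Set
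\[
N=\frac nk,\qquad \Lambda=(\ln n)^2,\qquad \nu=\frac{1-\alpha}2,\qquad
\gamma_*=\min\Big(\nu+\frac\alpha3,\frac{3\nu}2\Big).
\]
Everywhere, $n$ is large enough. Constants may depend on $F$, $\alpha$ and the fixed exponents introduced below. The symbol $\varepsilon_n$ denotes a deterministic sequence which decays faster than every power of $n$, and which may change from line to line. Both $\varepsilon_n$ and $o(1)$ are uniform in the spatial variables.

\subsection{Comparison with Brownian Percolation}

For integers $0\le x\le y\le n$ and $0\le i<j\le k$, let $L(x,i;y,j)$ be the last passage time from $(x,i+1)$ to $(y,j)$, so that $L_n=L(0,0;n,k)$. Given independent standard Brownian motions $B_l$, and real $0\le x\le y$, let
\[
G(x,i;y,j)=\sup_{x=t_i\le\dots\le t_j=y}\ \sum_{l=i+1}^{j}\big(B_l(t_l)-B_l(t_{l-1})\big).
\]
By \cite{Bar,GTW}, with $r=j-i$,
\begin{equation}\label{eq:gue}
G(x,i;y,j)=_d2\sqrt{(y-x)r}+\sqrt{y-x}\;r^{-1/6}\chi_r .
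\end{equation}
Here $\chi_r=r^{1/6}(\lambda_1-2\sqrt r)$, and $\lambda_1>\dots>\lambda_r$ have the GUE density, proportional to $\prod_{l<l'}(\lambda_l-\lambda_{l'})^2e^{-\sum_l\lambda_l^2/2}$. By \cite[Theorems 1 and 4]{LR}, there are absolute constants such that, for $1\le t\le cr^{2/3}$,
\begin{equation}\label{eq:tails}
\PP(\chi_r\ge t)\le Ce^{-ct^{3/2}},\qquad ce^{-Ct^3}\le\PP(\chi_r\le-t)\le Ce^{-ct^3}.
\end{equation}

The ordered GUE density is log-concave, hence so is the density $f_r$ of $\chi_r$, by Pr\'ekopa's theorem on marginals \cite{Pre} (see also \cite{BK}). Moreover, $\chi_r$ converges in distribution to the Tracy--Widom law \cite{TW}. Log-concave densities converging weakly to a continuous density converge uniformly, and the limit is log-concave \cite[Proposition 2]{CS}. Therefore
\begin{equation}\label{eq:dens}
\|f_r-\ftw\|_\infty\longrightarrow0,
\end{equation}
and $\ftw$ is uniformly continuous and vanishes at infinity.

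We couple the two models as in \cite{BM}. Let $S_l(x)=\sum_{u=1}^xw(u,l)$. By \cite{KMT}, each row can be coupled with $B_l$, independently over $l$, so that
\[
\PP\Big(\max_{x\le n}|S_l(x)-B_l(x)|>C\ln n+t\Big)\le Ce^{-ct},\qquad t\geq 0.
\]
With probability $1-\varepsilon_n$, all the $|S_l(x)-B_l(x)|$, $|w(v)|$ and $|B_l(t)-B_l(\lfloor t\rfloor)|$, $t\le n$, $l\le k$, are then at most $\Lambda/5$. A path running from column $x$ to column $y$ in row $l$ collects $S_l(y)-S_l(x)+w(x,l)$ there. Hence, with probability $1-\varepsilon_n$, for all integer endpoints,
\begin{equation}\label{eq:couple}
|L(x,i;y,j)-G(x,i;y,j)|\le(j-i)\Lambda .
\end{equation}

\subsection{Localization in the First Rows}

Fix $0<a<\min(\alpha,3\nu/2)$, and let
\[
m=\lceil n^a\rceil,\qquad s=\sqrt N\,m^{1/3},\qquad I=\{x\in\ZZ:\ |x-Nm|\le\Lambda^2Nm^{2/3}\}.
\]
Then $m\le k/2$, $m\le N^{3/4}$, $s\sim n^{\nu+a/3}$ and $I\subset[0,n]$. Our first lemma follows the usual dyadic argument for local transversal fluctuations, e.g., see \cite{BSS}. It holds for every $\alpha<1$.

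\begin{lem}\label{lem:loc}
With probability $1-\varepsilon_n$, every geodesic leaves row $m$ at a column in $I$.
\end{lem}

\begin{proof}
By \eqref{eq:gue}, \eqref{eq:tails}, \eqref{eq:couple} and a union bound, with probability $1-\varepsilon_n$,
\begin{equation}\label{eq:all}
\big|L(x,i;y,j)-2\sqrt{(y-x)(j-i)}\big|\le\Lambda\big(\sqrt{y-x}\,(j-i)^{-1/6}+j-i\big)
\end{equation}
for all integer endpoints with $j-i\ge m$. We work on this event. Choose integers $m=r_0<\dots<r_J=k$ with $2\le r_{j+1}/r_j\le4$, so that $J\le\log_2n$. Let $x_j$ be the last column visited by a given geodesic in row $r_j$, and let $u_j=\sqrt{x_j/(Nr_j)}$. Thus $u_J=1$.

Suppose that $1/2\le u_{j+1}\le2$. Write $r=r_{j+1}$, $y=x_{j+1}$, $\theta=r_j/r\in[1/4,1/2]$ and $\xi=x_j/y$. Apply \eqref{eq:all} to the three terms of
\[
L(0,0;y,r)=L(0,0;x_j,r_j)+L(x_j,r_j;y,r).
\]
This gives
\[
\sqrt{yr}\,(\sqrt\xi-\sqrt\theta)^2\le2\sqrt{yr}\Big(1-\sqrt{\xi\theta}-\sqrt{(1-\xi)(1-\theta)}\Big)\le C\Lambda(\sqrt N\,r^{1/3}+r).
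\]
Since $\sqrt{yr}\ge r\sqrt N/2$ and $N^{-1/2}\le m^{-2/3}$, we get $(\sqrt\xi-\sqrt\theta)^2\le C\Lambda m^{-2/3}$. As $u_j/u_{j+1}=\sqrt{\xi/\theta}$, it follows that $|u_j-u_{j+1}|\le C\Lambda^{1/2}m^{-1/3}$.

The sum of $J$ such bounds is at most $C\Lambda m^{-1/3}=o(1)$. By downward induction, all the $u_j$ therefore lie in $[1/2,2]$, and $|u_0-1|\le C\Lambda m^{-1/3}$. Hence $x_0\in I$.
\end{proof}

Write $G(x)=G(0,0;x,m)$. We next show that $G$ can be low on the whole of $I$ at a moderate cost. Moving the endpoint back to pass from a point to an interval is a standard device, e.g., see \cite{GH}.

\begin{lem}\label{lem:low}
$\PP\big(G(x)\le2\sqrt{xm}-4\Lambda s\ \text{ for all }x\in I\big)\ge\exp(-C\Lambda^{18})$.
\end{lem}

\begin{proof}
Let $m'=\lceil m/\Lambda\rceil$, $z=N(m+m')$ and $t=\Lambda^6$. For $x\in I$, we have $|x-Nm|=o(Nm')$. Expanding around $x=Nm$, where the first order terms cancel,
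\[
2\sqrt{xm}+2\sqrt{(z-x)m'}\ge2\sqrt N(m+m')-\frac{C(x-Nm)^2}{N^{3/2}m'}\ge2\sqrt N(m+m')-C\Lambda^5s .
\]
Consider the events
\begin{align*}
\mathcal A&=\{G(0,0;z,m+m')\le2\sqrt N(m+m')-3ts\},\\
\mathcal B&=\{G(x,m;z,m+m')<2\sqrt{(z-x)m'}-ts\ \text{ for some }x\in I\}.
\end{align*}
We have $\sqrt z\,(m+m')^{-1/6}\ge s$ and $\sqrt{z-x}\,(m')^{-1/6}\le2s\Lambda^{-1/3}$. So \eqref{eq:gue} and \eqref{eq:tails} give
\[
\PP(\mathcal A)\ge e^{-Ct^3},\qquad \PP(\mathcal B)\le Cn\,e^{-c\Lambda t^3}\le\PP(\mathcal A)/2 .
\]
Finally, $G(x)+G(x,m;z,m+m')\le G(0,0;z,m+m')$. On $\mathcal A\setminus\mathcal B$, every $x\in I$ thus satisfies $G(x)-2\sqrt{xm}\le-2ts+C\Lambda^5s\le-4\Lambda s$.
\end{proof}

\subsection{Log-concavity and Change of Scale}

The two lemmas show that $L_n$ is close to a variable whose density cannot increase quickly.

\begin{lem}\label{lem:q}
Let $\delta=m\Lambda$ and $\rho=\Lambda^{18}/s$. There is a measurable $q\ge0$ such that, whenever $v-u\ge2\delta$,
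\begin{equation}\label{eq:q1}
\int_{u+\delta}^{v-\delta}q-\varepsilon_n\le\PP(u<L_n\le v)\le\int_{u-\delta}^{v+\delta}q+\varepsilon_n,
\end{equation}
and such that, for all $y\in\RR$ and $0\le t\le s$,
\begin{equation}\label{eq:q2}
q(y+t)\le e^{\rho t}q(y)+\varepsilon_n .
\end{equation}
\end{lem}

\begin{proof}
Let $g(x)=L(x,m;n,k)$ and $\tilde L=\max_{x\in I}(G(x)+g(x))$. By Lemma \ref{lem:loc} and \eqref{eq:couple}, $|L_n-\tilde L|\le\delta$ with probability $1-\varepsilon_n$.

The function $g$ is independent of $(B_1,\dots,B_m)$. Given $g$, the variable $\tilde L$ is a continuous convex function of these Brownian motions. Gaussian measures are log-concave \cite{Bor}, so $D_g(y)=\PP(\tilde L\le y\,|\,g)$ is log-concave in $y$. Set
\[
y_g=\max_{x\in I}\big(2\sqrt{xm}+g(x)\big)-3\Lambda s .
\]
Then, for every $g$,
\begin{equation}\label{eq:Dg}
D_g(y_g-\Lambda s)\ge e^{-C\Lambda^{18}},\qquad D_g(y_g+\Lambda s)\le\PP(\chi_m\le-\Lambda)\le\varepsilon_n .
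\end{equation}
The first bound is Lemma \ref{lem:low}. For the second, keep only a column $x$ attaining the maximum in $y_g$, and use \eqref{eq:gue} with $\sqrt x\,m^{-1/6}\le2s$.

By concavity, $\ln D_g$ is Lipschitz on $[y_g,+\infty)$. Its right derivative $\rho_g$ is non-increasing there, and $0\le\rho_g\le C\Lambda^{18}/(\Lambda s)\le\rho$. Let $q_g=D_g\rho_g$ on $[y_g,+\infty)$, let $q_g=0$ elsewhere, and let $q=\EE q_g$. By \eqref{eq:Dg}, the law of $\tilde L$ is the sum of $q(y)dy$ and of a positive measure of mass at most $\varepsilon_n$. This proves \eqref{eq:q1}.

If $y\ge y_g$, then $q_g(y+t)\le e^{\rho t}D_g(y)\rho_g(y)=e^{\rho t}q_g(y)$. If $y<y_g$ and $t\le s$, then $q_g(y+t)\le\rho D_g(y_g+s)\le\varepsilon_n$. Taking expectations proves \eqref{eq:q2}.
\end{proof}

For $\ell>0$, define the averaged density
\[
p_\ell(x)=\ell^{-1}\PP(x<L_n\le x+\ell).
\]
We now let $a$ vary, in order to compare different values of $\ell$.

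\begin{prop}\label{prop:scale}
Let $0<b<b'<\gamma_*$, $\ell=n^b$ and $\ell'=n^{b'}$. Then, for all $x\in\RR$,
\[
(1-o(1))\inf_{|y-x|\le C\ell'}p_{\ell'}(y)-\varepsilon_n\le p_\ell(x)\le(1+o(1))\sup_{|y-x|\le C\ell'}p_{\ell'}(y)+\varepsilon_n .
\]
\end{prop}

\begin{proof}
Assume first that $b,b'\in(a,\nu+a/3)$ for some $0<a<\min(\alpha,3\nu/2)$. Then $\delta=o(\ell)$ and $\rho\ell'=o(1)$. Use \eqref{eq:q2} to compare $q(y)$ with the averages of $q$ over $[y,y+\ell'+2\delta]$ and over $[y-\ell'+\delta,y-\delta]$. Together with \eqref{eq:q1}, this yields
\[
(1-o(1))\,p_{\ell'}(y+\delta)-\varepsilon_n\le q(y)\le(1+o(1))\,p_{\ell'}(y-\ell')+\varepsilon_n .
\]
Inserting these bounds in \eqref{eq:q1}, with $u=x$ and $v=x+\ell$, gives the result.

In general, each $b''\in(0,\gamma_*)$ lies in such an interval $(a,\nu+a/3)$. Indeed, the definition of $\gamma_*$ allows us to choose
\[
\max\big(0,3(b''-\nu)\big)<a<\min(b'',\alpha,3\nu/2).
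\]
By compactness, there is a finite sequence $b=b_0<\dots<b_J=b'$, independent of $n$, in which any two consecutive terms lie in one of these intervals. It remains to apply the first case $J$ times.
\end{proof}

\subsection{A One-sided Lipschitz Condition}

Let $w'$ be an independent copy of $w$, let $Y=w'-w$, and set
\[
\kappa(y)=\PP(Y\le y)-\one(y\ge0),\qquad K(y)=\int_{-\infty}^y\kappa=\EE(Y-|y|)_+ .
\]
The function $K$ is continuous and decays exponentially. Also, $K(0)>0$ and $\int K=\EE Y^2/2=1$. Thus
\[
p(x)=\EE K(x-L_n)
\]
is the bounded density of $L_n+Z$, where $Z$ is independent of $L_n$ and has density $K$. Since $K\ge K(0)/2$ near the origin,
\begin{equation}\label{eq:Qp}
\PP(|L_n-x|\le t)\le C(1+t)\|p\|_\infty,\qquad x\in\RR,\ t\ge0 .
\end{equation}
We show that $p$ cannot decrease quickly. This is a non-Gaussian counterpart of the monotonicity property of the density of a Gaussian maximum used in \cite{CCK}. It is obtained by resampling one coordinate, as in Stein's method of exchangeable pairs.

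\begin{prop}\label{prop:unit}
For all $x\in\RR$ and $t\ge0$,
\begin{equation}\label{eq:lip}
p(x+t)\ge p(x)-t\big(C\Lambda^2N^{-1/2}\|p\|_\infty+\varepsilon_n\big).
\end{equation}
Consequently, if $0<b<\nu$ and $\ell=n^b$, then
\begin{equation}\label{eq:unit}
\begin{aligned}
p(x)&\le(1+o(1))\,p_\ell(x)+o(1)\|p\|_\infty+\varepsilon_n,\\
p(x)&\ge(1-o(1))\,p_\ell(x-\ell-\Lambda)-o(1)\|p\|_\infty-\varepsilon_n .
\end{aligned}
\end{equation}
\end{prop}

\begin{proof}
Select a geodesic $\Gamma$ by a fixed rule. Let $L_n^v$ be the last passage time after $w(v)$ is replaced by an independent copy $w'$. Then $L_n^v=_dL_n$ and $L_n^v\ge L_n+(w'-w(v))\one(v\in\Gamma)$. Comparing $\PP(L_n^v\le x)$ with $\PP(L_n\le x)$,
\[
0\le\EE\Big(\one(v\in\Gamma)\big(F(x-L_n+w(v))-\one(L_n\le x)\big)\Big).
\]
For $\pi\in\Pi$, let $F_\pi$ be the empirical c.d.f.\ of the $n+k$ weights on $\pi$, and let
\[
\kappa_\pi(y)=\int F(y+u)\,dF_\pi(u)-\one(y\ge0).
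\]
Summing over $v$ and dividing by $n+k$, we get
\begin{equation}\label{eq:sub}
\EE\kappa_\Gamma(x-L_n)\ge0 .
\end{equation}

Let $\eta=\Lambda N^{-1/2}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} gives $\PP(\|F_\pi-F\|_\infty>\eta)\le2e^{-2k\Lambda^2}$ for each $\pi$, and $\Pi$ has at most $(n+1)^k$ elements. So, with probability $1-\varepsilon_n$, we have $\|F_\Gamma-F\|_\infty\le\eta$ and $\max_v|w(v)|\le\Lambda$. On this event,
\[
|\kappa_\Gamma(y)-\kappa(y)|=\Big|\int(F-F_\Gamma)\big((u-y)^-\big)\,dF(u)\Big|\le\eta ,
\]
while both $|\kappa_\Gamma(y)|$ and $|\kappa(y)|$ are at most $\varepsilon_n$ for $|y|>2\Lambda$. Hence \eqref{eq:sub} and \eqref{eq:Qp} give
\[
\EE\kappa(x-L_n)\ge-\eta\,\PP(|L_n-x|\le2\Lambda)-\varepsilon_n\ge-C\eta\Lambda\|p\|_\infty-\varepsilon_n .
\]
Integrating in $x$ proves \eqref{eq:lip}.

Next, since $\PP(|Z|>\Lambda)\le\varepsilon_n$,
\[
\int_{x+\Lambda}^{x+\ell-\Lambda}p\le\ell p_\ell(x)+\varepsilon_n,\qquad
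\int_{x-\ell-2\Lambda}^{x}p\ge\ell p_\ell(x-\ell-\Lambda)-\varepsilon_n .
\]
Compare each integrand with $p(x)$ by means of \eqref{eq:lip}. As $\ell\Lambda^2N^{-1/2}=o(1)$, this proves \eqref{eq:unit}.
\end{proof}

\section{Proofs of Theorems \ref{thm:ball} and \ref{thm:llt}}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Let $0<b'<\gamma_*$ and $0<b<\min(b',\nu)$, and put $\ell=n^b$ and $\ell'=n^{b'}$. Take the supremum in the first line of \eqref{eq:unit}, absorb the term $o(1)\|p\|_\infty$, and apply Proposition \ref{prop:scale}. This gives
\begin{equation}\label{eq:sup}
\|p\|_\infty\le(1+o(1))\|p_{\ell'}\|_\infty+\varepsilon_n .
\end{equation}
If $\alpha\ge3/7$, then $\gamma_*=3(1-\alpha)/4$, and we choose $b'=\gamma$. The trivial bound $p_{\ell'}\le1/\ell'$ gives $\|p\|_\infty\le Cn^{-\gamma}$.

If $\alpha<3/7$, then $\gamma_*=1/2-\alpha/6>\alpha$, and we choose $b'\in(\alpha,\gamma_*)$. Then $k\Lambda=o(\ell')$ and $\ell'=o(\sigma_n)$. Applying \eqref{eq:gue}, \eqref{eq:dens} and \eqref{eq:couple} to the whole grid,
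\begin{equation}\label{eq:top}
\sup_x\Big|\sigma_np_{\ell'}(x)-\ftw\big((x-A_n)/\sigma_n\big)\Big|\longrightarrow0 .
\end{equation}
Hence $\|p\|_\infty\le C/\sigma_n\le Cn^{-\gamma}$, by \eqref{eq:sup}.

In both cases, \eqref{eq:ball} follows from \eqref{eq:Qp}. For $c$ small enough, \eqref{eq:ball} gives $\PP(|L_n-\EE L_n|>2cn^\gamma)\ge1/2$. So $\mathbb M_1(L_n)\ge cn^\gamma$, and Jensen's inequality gives the bound for every $r\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:llt}]
Combine \eqref{eq:top}, Proposition \ref{prop:scale} and \eqref{eq:unit}. Since $\|p\|_\infty\le C/\sigma_n$, $\ell'=o(\sigma_n)$ and $\ftw$ is uniformly continuous,
\begin{equation}\label{eq:smooth}
\sup_x\Big|\sigma_np(x)-\ftw\big((x-A_n)/\sigma_n\big)\Big|\longrightarrow0 .
\end{equation}
It remains to remove the kernel $K$, which we do as in Feller's proof of the renewal theorem \cite[Chapter XI]{Fel}.

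Let $(x_n)$ be any real sequence. When $w$ is lattice, take $x_n$ in the lattice carrying $L_n$. Set $\mathsf m_n=\sigma_n\PP(L_n-x_n\in\cdot)$. By Theorem \ref{thm:ball}, $\mathsf m_n([y,y+1])\le C$ for all $y$. Every subsequence thus has a further subsequence along which $\mathsf m_n$ converges vaguely to a measure $\mathsf m$, and $\ftw((x_n-A_n)/\sigma_n)$ converges to a number $\zeta$.

We have $K*\mathsf m_n(y)=\sigma_np(x_n+y)$, and $K$ is continuous and decays exponentially. So \eqref{eq:smooth} gives
\begin{equation}\label{eq:const}
K*\mathsf m\equiv\zeta .
\end{equation}
In the sense of distributions, $K''$ is the law of $Y$ minus the unit mass at $0$. For $\psi\in C_c^\infty(\RR)$, the bounded continuous function $u=\psi*\mathsf m$ therefore satisfies
\[
\EE u(y-Y)-u(y)=\psi''*K*\mathsf m(y)=0 .
\]
By the Choquet--Deny theorem \cite[Section XI.9]{Fel}, such a function is invariant under the closed group generated by the support of $Y$. As $\psi$ is arbitrary, so is $\mathsf m$.

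If $w$ is not lattice, this group is $\RR$. By \eqref{eq:const}, $\mathsf m$ is $\zeta$ times the Lebesgue measure, and so $\mathsf m_n((0,t])\to\zeta t$. If $w$ has span $h$, the group is $h\ZZ$, which also carries all the $\mathsf m_n$. Then $\mathsf m$ gives the same mass to all the points of $h\ZZ$. Integrating \eqref{eq:const} over $[0,h]$ shows that this mass is $\zeta h$, and so $\mathsf m_n(\{0\})\to\zeta h$. Since $(x_n)$ and the first subsequence were arbitrary, both uniform statements follow.
\end{proof}

\section{Proof of Theorem \ref{thm:any}}\label{sec:any}

Under (a) or (b), log-concavity can be obtained with no approximation. A law on a finite integer interval is called log-concave if its mass function is positive there and has a concave logarithm. Deriving log-concavity from a lattice inequality and a shift, as below, is an idea familiar from the theory of random surfaces \cite{She}.

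\begin{lem}\label{lem:lc}
Let the weights of a box be independent, with possibly different laws. Suppose that they all have log-concave densities, or that they are all log-concave on finite integer intervals. Then $D(x)=\PP(L\le x)$ is log-concave on $\RR$, respectively on $\ZZ$.
\end{lem}

\begin{proof}
The first case is Pr\'ekopa's theorem, since $L$ is a convex function of the weights.

For the second, call a function $\Psi\ge0$ on $\ZZ^l$ log-supermodular if $\Psi(z)\Psi(z')\le\Psi(z\vee z')\Psi(z\wedge z')$. Products preserve this property, and so does summation over one coordinate, by the four functions theorem \cite{AD}.

List the vertices $v_1,\dots,v_M$ in an order compatible with the directed edges. Let $P_j$ be the mass function of $w(v_j)$. Its log-concavity means that $(y,z)\mapsto P_j(y-z)$ is log-supermodular. Let $H_1(u)=u_0$. For $j\ge2$, let $H_j(u)$ be the maximum of $u_i$ over the immediate predecessors $v_i$ of $v_j$. Starting from $\Psi_M(u_0,\dots,u_M,x)=\one(u_M\le x)$, define, for $u=(u_0,\dots,u_{j-1})$,
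\[
\Theta_j(u,z,x)=\sum_{y\in\ZZ}P_j(y-z)\Psi_j(u,y,x),\qquad\Psi_{j-1}(u,x)=\Theta_j(u,H_j(u),x).
\]
The last passage recursion gives $\Psi_0(u_0,x)=D(x-u_0)$.

We claim that each $\Psi_j$ is log-supermodular, and non-increasing in all its variables but $x$. This is clear for $\Psi_M$. If it holds for $\Psi_j$, then it holds for $\Theta_j(u,z,x)=\EE\Psi_j(u,z+w(v_j),x)$. Moreover,
\[
H_j(u\vee u')=H_j(u)\vee H_j(u'),\qquad H_j(u\wedge u')\le H_j(u)\wedge H_j(u').
\]
Since $\Theta_j$ is non-increasing in $z$, the claim passes to $\Psi_{j-1}$. Applying it to $\Psi_0$ at $(1,x)$ and $(0,x+1)$ gives $D(x-1)D(x+1)\le D(x)^2$.
\end{proof}

We next make the weights log-concave by conditioning on noisy observations of them, in the spirit of \cite{BB}. The bound \eqref{eq:rev} is a case of the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen \cite{MOS}. We include a proof.

\begin{lem}\label{lem:rev}
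Assume {\rm(a)} or {\rm(b)}. There is $\beta>0$, depending only on $F$, with the following property. For each box, there is a random vector $V$ given which the weights satisfy the assumptions of Lemma \ref{lem:lc}. Moreover, for every event $\mathcal A$ of positive probability determined by the weights,
\begin{equation}\label{eq:rev}
\EE\big(\PP(\mathcal A\,|\,V)^{-\beta}\big)\le1/\PP(\mathcal A).
\end{equation}
\end{lem}

\begin{proof}
Consider first a single weight. Equip its support $S$ with the counting measure in case (a), and with the Lebesgue measure in case (b). Given $w=u$, let $V$ have the density $R(u,v)=e^{-\theta(u-v)^2}/Z(u)$ on $S$, where $\theta\ge1$ and $Z(u)$ is the normalization.

In case (a), $1\le Z\le C$, so the second differences of $\ln R(\cdot,v)$ are at most $-2\theta+C$. In case (b), $\partial_u^2\ln R(u,v)=-4\theta^2\mathrm{Var}(V\,|\,w=u)\le-c\theta$, because $R\le C\sqrt\theta$. In both cases, we can fix $\theta$ so large that the law $F_v$ of $w$ given $V=v$ is log-concave for every $v$.

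Since $R$ lies between two positive constants, $F_v=\epsilon F+(1-\epsilon)F_v'$ for some fixed $\epsilon\in(0,1)$ and some laws $F_v'$ with $\EE F_V'=F$. Let $\beta=\epsilon/2$, so that $(1+\beta)(1-\epsilon)\le1-\beta$. For $t\ge0$ and $\bar t=\epsilon+(1-\epsilon)t$, we claim that
\begin{equation}\label{eq:scalar}
\bar t^{\,-\beta}+t^\beta-\beta\epsilon(t-1)\le2 .
\end{equation}
There is equality at $t=1$. The derivative of the left side is $\beta(t^{\beta-1}-X)$, where $X=(1-\epsilon)\bar t^{\,-1-\beta}+\epsilon$. For $0<t<1$, we have $t^{1-\epsilon}\le\bar t\le1$, so $X\le\bar t^{\,-1-\beta}\le t^{\beta-1}$. For $t>1$, we have $\bar t\le t$, so $X\ge\bar t^{\,-(1+\beta)(1-\epsilon)}\ge t^{\beta-1}$. This proves \eqref{eq:scalar}.

For bounded $\phi\ge0$, let $T\phi(v)=\int\phi\,dF_v$. If $\EE\phi(w)=1$, then $T\phi(v)=\int\bar\phi\,dF_v'$, with $\bar\phi=\epsilon+(1-\epsilon)\phi$. By Jensen's inequality and \eqref{eq:scalar},
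\[
\EE\big(T\phi(V)^{-\beta}\big)\le\EE\big(\bar\phi(w)^{-\beta}\big)\le2-\EE\big(\phi(w)^\beta\big)\le1/\EE\big(\phi(w)^\beta\big).
\]
By homogeneity, $\|T\phi\|_{-\beta}\ge\|\phi\|_\beta$ for all bounded $\phi\ge0$, where $\|\phi\|_r=(\EE\phi^r)^{1/r}$.

Now make this construction independently at each vertex. If the last inequality holds for two disjoint groups of vertices, then it holds for their union:
\[
\|T_1T_2\phi\|_{-\beta}\ge\big\|\,\|T_2\phi\|_{\beta,w_1}\big\|_{-\beta,V_2}\ge\big\|T_2\big(\|\phi\|_{\beta,w_1}\big)\big\|_{-\beta,V_2}\ge\|\phi\|_\beta .
\]
Here the second subscript is the variable of integration, and the middle step uses the concavity of $\|\cdot\|_\beta$ on non-negative functions. Taking $\phi=\one_{\mathcal A}$ gives \eqref{eq:rev}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
In case (a), all the arguments below are integers. By the two lemmas, $D_V(x)=\PP(L\le x\,|\,V)$ is log-concave. Fix $x_0$ and $t>0$ with $\PP(L\le x_0-t)>0$, and set $U=-\ln D_V(x_0-t)$. By \eqref{eq:rev},
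\begin{equation}\label{eq:U}
\EE e^{\beta U}\le1/\PP(L\le x_0-t).
\end{equation}
For $x\ge x_0$, let $r_V(x)=1-D_V(x-1)/D_V(x)$ in case (a), and let $r_V$ be the right derivative of $\ln D_V$ in case (b). By log-concavity, $r_V$ is non-increasing and $0\le r_V\le U/t$. Also, $f_L(x)=\EE(D_V(x)r_V(x))$, using dominated convergence in case (b). Hence $f_L(x_0)\le\EE U/t$, and (i) follows from \eqref{eq:U} and Jensen's inequality.

For $y\ge x\ge x_0$, the same facts give
\begin{equation}\label{eq:semi}
f_L(y)-f_L(x)\le\EE\big((D_V(y)-D_V(x))r_V(x)\big)\le\frac{y-x}{t^2}\,\EE U^2\le\frac{2(y-x)}{\beta^2t^2\,\PP(L\le x_0-t)} .
\end{equation}
To prove (ii), let $[z_1,z_2]\subset\{\Phi>0\}$, and choose $\eta>0$ with $\Phi(z_1-2\eta)>0$. Apply \eqref{eq:semi} to $L^{(j)}$, with $x_0=\lfloor a_j+(z_1-\eta)b_j\rfloor$ and $t=\lfloor\eta b_j\rfloor$. For $j$ large, its right side is at most $C(y-x)/b_j^2$.

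Fix $0<\delta<\eta$, and let $z=(x-a_j)/b_j\in[z_1,z_2]$. Average \eqref{eq:semi} over an interval of length $\lfloor\delta b_j\rfloor$ on either side of $x$. Since the rescaled c.d.f.s converge uniformly to $\Phi$,
\[
\frac{\Phi(z+\delta)-\Phi(z)}\delta-C\delta-o(1)\le b_jf_{L^{(j)}}(x)\le\frac{\Phi(z)-\Phi(z-\delta)}\delta+C\delta+o(1),
\]
uniformly in $z$. Let $j\to+\infty$, and then $\delta\to0$.
\end{proof}

\section{Conclusions and Remarks}

No sign condition is placed on the weights. Replacing $w$ by $-w$, our results therefore translate to directed first passage site percolation.

For $\alpha\ge3/7$, we do not prove a limit law, and for $\alpha>3/7$ we do not expect the exponent of Theorem \ref{thm:ball} to be optimal: the natural conjecture is $1/2-\alpha/6$ for all $\alpha<1$. Both restrictions have the same origin. Making $m$ rows Brownian produces an error of about $m$, and regularity at a scale of about $m^{1/3}\sqrt{n/k}$. This is a gain only while $m$ stays below $(n/k)^{3/4}$. Taking $m$ close to $k$ thus requires $\alpha<3/7$, and otherwise the largest scale reached is about $n^{3(1-\alpha)/4}$.

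Under (a) or (b), Theorem \ref{thm:any} shows that the weak limit is the only obstacle. For such weights, a Tracy--Widom limit in any rectangle, including the square, would at once yield the local limit theorem on compact sets. We do not know whether this remains true for all the weights satisfying \eqref{eq:hyp}.

\end{document}
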